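# Linearized generalized ADMM for the Dantzig selector: statistical precision and the cost of relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** Fang, He, Liu and Yuan analyzed the linearized generalized ADMM for general convex problems and tested it on the Dantzig selector and the linear programming discriminant rule. We study the method, and its relaxation factor $\alpha$, under the sparsity and restricted eigenvalue conditions that justify these estimators. When the penalty parameter $\rho$ and the linearization parameter $\tau$ are balanced, the last iterate converges geometrically, after a burn-in, to within a constant multiple of the statistical precision. With continuation, the usual lower bound on $\tau/\rho$ can be replaced by one that involves only sparse vectors.

For a standard Gaussian $n\times d$ design, an $s$-sparse signal, $d\ge n\gtrsim s\log d$, and $\alpha$ in a compact subset of $(0,2)$, this lowers $\tau/\rho$ from order $(d/n)^2$ to order $1+|\alpha-1|d/n$ with high probability. If the nonzero coefficients are large enough, the latter order is also necessary for local stability. It is then the order of the local number of iterations per digit under the best choice of $\rho$ and $\tau$.

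**Keywords** Alternating direction method of multipliers · Relaxation · Dantzig selector · Discriminant analysis · Restricted eigenvalue

**Mathematics Subject Classification** 90C25 · 90C06 · 62J05

## 1 Introduction

We consider the model

$$\min\{\|\beta\|_1 \mid \|\Sigma\beta-\mu\|_\infty\le\lambda\},\tag{1}$$

where $\Sigma\in\mathbb R^{d\times d}$ is symmetric positive semidefinite, $\mu\in\mathbb R^d$ and $\lambda>0$. If $\Sigma=X^TX$ and $\mu$ is $X^T$ times a response vector, (1) is the Dantzig selector [4]. If $\Sigma$ is a pooled sample covariance matrix and $\mu$ is a difference of sample means, it is the linear programming discriminant rule [3].

Fang, He, Liu and Yuan [11] solve both models by a linearized version (L-GADMM) of the generalized alternating direction method of multipliers [10]. Let $\mathcal S_a$ denote soft thresholding at level $a$, and let $\Pi$ be the projection onto $[-\lambda,\lambda]^d$. With the proximal matrix $\tau I-\rho\Sigma^2$, their scheme is

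$$\begin{aligned}
\beta^{t+1}&=\mathcal S_{1/\tau}\Big(\beta^t-\frac\rho\tau\Sigma\big(\Sigma\beta^t-\mu-y^t-\gamma^t/\rho\big)\Big),\\
y^{t+1}&=\Pi\big(\alpha(\Sigma\beta^{t+1}-\mu)+(1-\alpha)y^t-\gamma^t/\rho\big),\\
\gamma^{t+1}&=\gamma^t-\rho\big(\alpha(\Sigma\beta^{t+1}-\mu)+(1-\alpha)y^t-y^{t+1}\big).
\end{aligned}\tag{2}$$

For $\alpha=1$ this is the linearized ADMM of [17], a form of the primal-dual method of [5]. Worst-case $\mathcal O(1/k)$ rates are proved in [11] for $\alpha\in(0,2)$ and $\tau>\rho\|\Sigma\|^2$. The experiments there, which keep $\rho$ and $\tau$ fixed as $\alpha$ varies, favor $\alpha$ close to 2.

This theory has since been improved in two ways. First, linear convergence is known for polyhedral problems [14]; see also [9] for related methods on conic programs. The rates depend on error bound constants, of Hoffman type in the case of (1). Second, the lower bound on $\tau/\rho$ can be reduced by a constant factor, equal to $3/4$ when $\alpha=1$, and no further for general convex problems [12, 13]. These results do not use the statistical structure of (1).

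For penalized least squares, that structure is known to help. Agarwal, Negahban and Wainwright [1] proved that gradient methods converge geometrically up to the statistical precision, with step sizes set by restricted smoothness. Xiao and Zhang [18] used continuation to keep the iterates sparse. We borrow both ideas, although their proofs rest on a descent property of the objective that (2) does not have. For constrained sparse recovery, geometric rates were obtained by restart schemes in [6, 16].

We ask how fast (2) itself is under the usual statistical assumptions, how small $\tau/\rho$ may then be, and whether relaxation still pays once $\tau$ is tuned. Assume an $s$-sparse target and a restricted eigenvalue $\kappa$, as specified in Sect. 2, and let $\alpha$ lie in a compact subset of $(0,2)$. We prove the following.

1. Suppose that $\rho\tau\lambda^2=1$ and that $\tau/\rho$ exceeds $\|\Sigma\|^2$ by a fixed factor. After an explicit burn-in, the error bound for the last iterate is halved every $\mathcal O(\tau/(\rho\kappa^2))$ steps until it reaches $\mathcal O(\sqrt s\lambda/\kappa)$. No restart or averaging is used (Theorem 1).
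2. With continuation in $\lambda$, it suffices that $\tau/\rho\gtrsim L^2+|\alpha-1|K^2$, where $L$ and $K$ bound $v^T\Sigma v$ and $\|\Sigma v\|$ over sparse unit vectors. The restricted conditions are needed at a sparsity level of order $(L/\kappa)^2s$. The iterates stay sparse and converge to an exact solution (Theorems 2 and 3).
3. The term $|\alpha-1|K^2$ cannot be removed. For Gaussian designs with $d\ge n\gtrsim s\log d$ and large enough nonzero coefficients, with high probability the stability threshold for $\tau/\rho$ and the best local number of iterations per digit are both of order $1+|\alpha-1|d/n$ (Theorems 4 and 5).

In this last setting, every fixed $\alpha\ne1$ makes the tuned method locally slower than $\alpha=1$ by a factor of order $d/n$. Demanet and Zhang [8] found that relaxation does not improve the local rate of Douglas–Rachford splitting for basis pursuit. The loss found here comes from the linearization and grows with the dimension.

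Section 2 gives the assumptions and two algebraic lemmas. Sections 3 and 4 prove the first two results. Section 5 studies the local rate, Sect. 6 treats Gaussian designs, and Sect. 7 concludes.

## 2 Preliminaries

Fix $\eta\in(0,1)$, put $\sigma=\alpha-1$, and assume $|\sigma|\le\eta$ throughout. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $\eta$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. A vector is $k$-sparse if it has at most $k$ nonzero entries.

Our statistical assumptions are of the kind used in [2, 3, 4].

**(A1)** There is an $s$-sparse vector $\beta^\circ$, with $s\ge1$, such that $\|\Sigma\beta^\circ-\mu\|_\infty\le\lambda/2$.

**(A2)** There are $\kappa>0$ and an integer $m\ge72^2s$ such that $v^T\Sigma v\ge\kappa\|v\|^2$ whenever $\|v\|_1\le\sqrt m\|v\|$.

We call $\varepsilon=\sqrt s\lambda/\kappa$ the *statistical precision*. Let $L$ and $K$ be the maxima of $v^T\Sigma v$ and $\|\Sigma v\|$ over $m$-sparse unit vectors. Then $\kappa\le L\le K\le\|\Sigma\|$.

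By (A1) and linear programming duality, (1) has a KKT pair:

$$\Sigma\gamma^*\in\partial\|\beta^*\|_1,\qquad \mu-\Sigma\beta^*\in\lambda\,\partial\|\gamma^*\|_1.\tag{3}$$

It is convenient to rescale (2). Set

$$\ell=\sqrt{\tau/\rho},\qquad A=\Sigma/\ell,\qquad b=\mu/\ell,\qquad \delta=\lambda/\ell,\qquad q=\kappa/\ell,$$

and let $u^{t+1}=-\gamma^t/(\rho\ell)$ and $r^{t+1}=A\beta^{t+1}-b-y^t/\ell$. For $t\ge1$, the state $w^t=(\beta^t,u^t,r^t)$ obeys

$$\begin{aligned}
u^{t+1}&=\mathcal S_\delta(u^t+A\beta^t-b+\sigma r^t),\\
\beta^{t+1}&=\mathcal S_{1/\tau}\big(\beta^t-A(2u^{t+1}-u^t-\sigma r^t)\big),\\
r^{t+1}&=A(\beta^{t+1}-\beta^t)+u^{t+1}-u^t-\sigma r^t.
\end{aligned}\tag{4}$$

Conversely, (4) started at any $w^0$ produces a run of (2), so we work with (4) for $t\ge0$. A KKT pair gives the fixed point $w^*=(\beta^*,u^*,0)$ with $u^*=-\gamma^*/(\rho\ell)$. The two thresholding steps say that

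$$\begin{aligned}
z^{t+1}&:=A\beta^{t+1}-b-r^{t+1}\in\delta\,\partial\|u^{t+1}\|_1,\\
g^{t+1}&:=-A(u^{t+1}+r^{t+1})-(I-A^2)(\beta^{t+1}-\beta^t)\in\tau^{-1}\partial\|\beta^{t+1}\|_1.
\end{aligned}\tag{5}$$

We consider a global and a restricted condition on the linearization:

$$\textbf{(G)}\quad\|\Sigma\|\le\eta\ell,\qquad\qquad\textbf{(R)}\quad\ell^2\ge C_R\,(L^2+|\sigma|K^2).$$

The constant $C_R\ge1$ is fixed in Lemma 2. Under (G), we call every vector *admissible* and put $[p]=\|p\|$. Under (R), the admissible vectors are the $m$-sparse ones, and $[p]=\max_{|J|\le m}\|p_J\|$. In both cases, for admissible $x$ and arbitrary $p$,

$$|x^Tp|\le\|x\|[p],\qquad[Ax]\le\|x\|,\qquad|\sigma|^{1/2}\|Ax\|\le\|x\|,\qquad|\sigma|^{1/2}[Ap]\le\|p\|.\tag{6}$$

Under (R), the Cauchy–Schwarz inequality for the form $A$ gives, more precisely,

$$[Ap]^2\le(L/\ell)\,p^TAp,\qquad[Ax]\le(L/\ell)\|x\|.\tag{7}$$

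Finally, put $\omega=(1-\sigma)|\sigma|/2$. For $w=(x,v,p)$, define

$$\begin{aligned}
\|w\|_\sigma^2&=\|x\|^2+\|v\|^2+|\sigma|\|p\|^2,\\
Q_a(w)&=\|x\|^2-\|Ax\|^2+a\|Ax+v+\sigma p\|^2+\omega\|p\|^2,
\end{aligned}$$

and let $V=Q_{1/\alpha}$ and $W=Q_{2-\alpha-\omega}$. Apart from the term in $\omega$, the next identity is the computation behind Lemmas 1 and 2 of [11].

**Lemma 1** *Suppose that $w=(x,v,p)$, $w'=(x',v',p')$, $z$ and $g$ satisfy*

$$p'=A(x'-x)+v'-v-\sigma p,\quad z=Ax'-p',\quad g=-A(v'+p')-(I-A^2)(x'-x).\tag{8}$$

*Then*

$$V(w)-V(w')=W(x'-x,v'-v,-p)+2g^Tx'+2z^Tv'.\tag{9}$$

*Proof* Let $G=I-A^2$, $e=Ax+v+\sigma p$ and $e'=Ax'+v'+\sigma p'$. By (8), $e=Ax'+v'-p'$ and $e'=e+\alpha p'$. Hence

$$\alpha^{-1}(\|e\|^2-\|e'\|^2)=(2-\alpha)\|p'\|^2-2(Ax'+v')^Tp'.$$

We also have

$$\begin{aligned}
x^TGx-x'^TGx'&=(x'-x)^TG(x'-x)-2x'^TG(x'-x),\\
g^Tx'+z^Tv'&=-(Ax'+v')^Tp'-x'^TG(x'-x).
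\end{aligned}$$

Add the first two identities and $\omega(\|p\|^2-\|p'\|^2)$, and substitute the third. □

Under (R), the form $\|x\|^2-\|Ax\|^2$ can be negative even on sparse vectors. Nevertheless, $V$ and $W$ control $\|\cdot\|_\sigma$ there.

**Lemma 2** *Assume (G), or (R) with $C_R$ large enough. If $x$ and $v$ are admissible, then*

$$V(w)\asymp W(w)\asymp\|w\|_\sigma^2.\tag{10}$$

*If (8) holds, $x'-x$ and $v'-v$ are admissible, and $D=\|(x'-x,v'-v,p)\|_\sigma$, then*

$$\max\big\{[p'],\ |\sigma|^{1/2}\|p'\|,\ [g+Av']\big\}\le\sqrt3\,D.\tag{11}$$

*Proof* Both values of $a$ satisfy $a\asymp1$ and $|a-1|\lesssim|\sigma|$, and we have $\omega\asymp|\sigma|$. The upper bound in (10) follows from (6) and

$$Q_a(w)=\|x\|^2+(a-1)\|Ax\|^2+2a(Ax)^T(v+\sigma p)+a\|v+\sigma p\|^2+\omega\|p\|^2.$$

Under (G), the lower bound follows from $\|x\|^2-\|Ax\|^2\ge(1-\eta^2)\|x\|^2$ and $\|v\|\le\|Ax+v+\sigma p\|+\|x\|+|\sigma|\|p\|$.

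Under (R), the Cauchy–Schwarz inequality gives

$$\|Ax+v\|^2\le\Big(\frac1a+\frac{4|\sigma|}{1-\sigma}\Big)\Big(a\|Ax+v+\sigma p\|^2+\frac\omega2\|p\|^2\Big).$$

The first factor is at most $1+C|\sigma|$. Put $a'=(1+C|\sigma|)^{-1}$. Using (7),

$$\begin{aligned}
Q_a(w)&\ge\|x\|^2-(1-a')\|Ax\|^2+2a'v^TAx+a'\|v\|^2+\frac\omega2\|p\|^2\\
&\ge\Big(1-\frac{C|\sigma|K^2+2L^2}{\ell^2}\Big)\|x\|^2+\frac{a'}2\|v\|^2+\frac\omega2\|p\|^2.
\end{aligned}$$

We fix $C_R$ so that the first coefficient is at least $1/2$.

Finally, (11) follows from (6), the formula for $p'$, and $g+Av'=-(x'-x)-A(v'-v)+\sigma Ap$. □

## 3 A geometric convergence rate up to the statistical precision

In this section and the next we assume (A1) and (A2), and balance the parameters:

$$\rho\tau\lambda^2=1,\qquad\text{that is,}\qquad\rho=\frac1{\ell\lambda},\quad\tau=\frac\ell\lambda.\tag{12}$$

Both thresholds in (4) then equal $\delta$. Write $w^\circ=(\beta^\circ,0,0)$, $z^\circ=A\beta^\circ-b$, and

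$$h^t=\beta^t-\beta^\circ,\qquad N_t=\|w^t-w^\circ\|_\sigma,\qquad D_t=\|(\beta^{t+1}-\beta^t,u^{t+1}-u^t,r^t)\|_\sigma.$$

Note that $\|z^\circ\|_\infty\le\delta/2$ and $\sqrt s\,\delta=q\varepsilon$.

Let $g\in\delta\,\partial\|\beta\|_1$, $z\in\delta\,\partial\|u\|_1$ and $h=\beta-\beta^\circ$. Since $\|\beta\|_1-\|\beta^\circ\|_1\ge\|h\|_1-2\sqrt s\|h\|$, we have

$$g^Th+(z-z^\circ)^Tu\ge\delta\big(\|h\|_1+\tfrac12\|u\|_1-2\sqrt s\|h\|\big).\tag{13}$$

Under (R) we shall also use the following *counting rule*: if $4[p]^2/\delta^2<m$, then at most $4[p]^2/\delta^2$ entries of $p$ have modulus at least $\delta/2$.

We first locate the solutions.

**Lemma 3** *Every KKT pair satisfies $\|w^*-w^\circ\|_\sigma\le5\varepsilon$. Under (R), if $m>48(L/\kappa)^2s$, then $\beta^*$ and $u^*$ are $48(L/\kappa)^2s$-sparse.*

*Proof* Apply (13) with $h=\beta^*-\beta^\circ$, $g=-Au^*$ and $z=A\beta^*-b$. The left side vanishes, so

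$$\|h\|_1+\tfrac12\|u^*\|_1\le2\sqrt s\|h\|.$$

By (A2),

$$q\|h\|^2\le h^TAh\le\tfrac32\delta\|h\|_1\le3q\varepsilon\|h\|.$$

Thus $\|h\|\le3\varepsilon$, $h^TAh\le9q\varepsilon^2$, $\|u^*\|_1\le12\sqrt s\,\varepsilon$, and $u^{*T}Au^*\le\delta\|u^*\|_1\le12q\varepsilon^2$. Either (A2) applies to $u^*$, or $\|u^*\|\le\|u^*\|_1/\sqrt m$. In both cases $\|u^*\|^2\le12\varepsilon^2$, which proves the first assertion.

By (7), both $[Ah]^2$ and $[Au^*]^2$ are at most $12(L\varepsilon/\ell)^2$. On the support of $u^*$ we have $|(Ah)_j|\ge\delta/2$, and on the support of $\beta^*$ we have $|(Au^*)_j|=\delta$. The counting rule completes the proof. □

Under (G), we call every run *regular*. Under (R), a run is *regular up to time $k$* if $\beta^\circ$, both components of every KKT pair, and all $\beta^t,u^t$ with $t\le k$ are $m/3$-sparse. In either case $q\le1$.

**Lemma 4** *Let the run be regular up to time $k$. For $0\le i\le t\le k$ and every KKT pair,*

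$$\|w^t-w^*\|_\sigma^2+\sum_{j=i}^{t-1}D_j^2\lesssim\|w^i-w^*\|_\sigma^2\lesssim(N_i+\varepsilon)^2,\tag{14}$$

$$\delta\sum_{j=i+1}^t\big(\|h^j\|_1+\|u^j\|_1-4\sqrt sN_j\big)\le CN_i^2,\tag{15}$$

$$D_t\lesssim D_i\quad\text{if }t<k.\tag{16}$$

*In particular, $N_t\le C_0(N_i+\varepsilon)$ for a constant $C_0\ge1$.*

*Proof* We apply Lemmas 1 and 2 to three sequences. Each satisfies (8), by (4) and (5).

For the sequence $w^j-w^*$, the last two terms of (9) are nonnegative by monotonicity of the subdifferential. Summation and Lemma 3 give (14).

For the sequence $w^j-w^\circ$, these terms are bounded below by (13). Summation gives (15).

For the sequence $w^{j+1}-w^j$, they are again nonnegative. The second differences of $\beta^j$ and $u^j$ are admissible, so $V(w^{j+1}-w^j)$ is nonincreasing. This is the argument of [11, Theorem 5]. Since

$$r^{j+1}-r^j=A(\beta^{j+1}-\beta^j)+u^{j+1}-u^j-\alpha r^j,$$

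(6) gives $\|w^{j+1}-w^j\|_\sigma\asymp D_j$, and (16) follows. □

Because $\Sigma$ is symmetric, (A2) can be applied to the multiplier as well as to the primal error. This yields our substitute for a Hoffman bound. Define

$$R_m=\sqrt m\lambda/\kappa\ge72\varepsilon,\qquad\varphi(x)=x\min\{x,R_m\}.$$

**Lemma 5** *If the run is regular up to time $t\ge1$, then*

$$q^2\varphi(N_t)\le9q\delta(\|h^t\|_1+\|u^t\|_1)+9D_{t-1}^2.\tag{17}$$

*Proof* We have $Ah^t=z^t-z^\circ+r^t$ and $Au^t=-g^t+(g^t+Au^t)$. By (6) and (11), each $v\in\{h^t,u^t\}$ satisfies

$$v^TAv\le\tfrac32\delta\|v\|_1+\sqrt3D_{t-1}\|v\|.$$

If $\|v\|_1\le\sqrt m\|v\|$, then (A2) and Young's inequality give $q^2\|v\|^2\le3q\delta\|v\|_1+3D_{t-1}^2$. Otherwise $q^2R_m\|v\|\le q\delta\|v\|_1$. In both cases,

$$q^2\varphi(\|v\|)\le3q\delta\|v\|_1+3D_{t-1}^2.$$

By (11), also $q^2\varphi(|\sigma|^{1/2}\|r^t\|)\le3D_{t-1}^2$. One of $\|h^t\|$, $\|u^t\|$ and $|\sigma|^{1/2}\|r^t\|$ is at least $N_t/\sqrt3$. Since $\varphi(x)\le3\varphi(x/\sqrt3)$, (17) follows. □

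**Lemma 6** *Let the run be regular for all time, and put $C_1=288C_0$. For every $\varepsilon'\ge C_1\varepsilon$, we have $N_k\le\varepsilon'$ whenever*

$$k\ge C\,\frac{\ell^2}{\kappa^2}\Big(\log\Big(2+\frac{N_0}{\varepsilon'}\Big)+\frac{\kappa N_0}{\sqrt m\lambda}\Big).\tag{18}$$

*Moreover, $\beta^k$ converges to a solution of (1).*

*Proof* Summing (17) and using (14) and (15), we obtain

$$\sum_{j=i+1}^{i+k}\big(\varphi(N_j)-36\varepsilon N_j\big)\le Cq^{-2}(N_i+\varepsilon)^2.$$

Let $R\ge\max\{N_i,C_1\varepsilon\}$ and $x=R/(4C_0)\ge72\varepsilon$. If all $N_j$ in the sum exceed $x$, every summand is at least $\varphi(x)/2$. This forces $k\lesssim q^{-2}(1+R/R_m)$.

Hence some $N_j\le x$ occurs within $Cq^{-2}(1+R/R_m)$ steps of time $i$. By Lemma 4, all later iterates satisfy $N_t\le C_0(x+\varepsilon)\le R/2$.

Start with $R=C_0(N_0+\varepsilon)$, which bounds every $N_t$, and repeat this halving while $R>\varepsilon'$. There are at most $C\log(2+N_0/\varepsilon')$ rounds, and the values of $R$ sum to at most $2C_0(N_0+\varepsilon)$. This proves (18).

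By (14), $(\beta^t,u^t)$ is bounded and $D_t\to0$. By (11), $r^t\to0$ and $g^t+Au^t\to0$. Passing to the limit in (5) shows that every cluster point corresponds to a KKT pair. Using that pair in (14) proves convergence. □

Under (G) every run is regular, so Lemma 6 gives our first result.

**Theorem 1** *Assume (A1), (A2), (12) and (G). From any initial point, the L-GADMM (4) satisfies $\|\beta^k-\beta^\circ\|\le\varepsilon'$ for every $\varepsilon'\ge C_1\sqrt s\lambda/\kappa$ and every $k$ satisfying (18).*

*Remark 1* For $w^0=0$ we have $N_0=\|\beta^\circ\|$. The last term in (18) is a burn-in that does not depend on $\varepsilon'$. By Lemma 3, $\beta^k$ is also within $\varepsilon'+5\varepsilon$ of every solution of (1). No geometric rate is claimed below the level $C_1\varepsilon$.

## 4 Convergence with a restricted linearization parameter

Under (R), we must prove that the iterates stay sparse. The difficulty is that $\delta=\lambda/\ell$ may be very small, so a coordinate can stay nonzero for many steps. However, a nonzero coordinate that is not held in place by the linear part of (4) moves by an amount of order $\delta$ in each step. The step length therefore bounds the number of such coordinates, and (16) bounds the step length.

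**Lemma 7** *Under (R), if the run is regular up to time $t\ge1$, then the supports of $\beta^t$ and $u^t$ each have size at most*

$$4\delta^{-2}\big(LN_t/\ell+\sqrt3D_{t-1}\big)^2.\tag{19}$$

*Proof* On the support of $u^t$, the entries of $z^t-z^\circ=Ah^t-r^t$ have modulus at least $\delta/2$. On the support of $\beta^t$, the entries of $g^t$ have modulus $\delta$. Both supports have size at most $m$. By (7) and (11), both $[z^t-z^\circ]$ and $[g^t]$ are at most $LN_t/\ell+\sqrt3D_{t-1}$. □

**Theorem 2** *Assume (A1), (A2), (12) and (R). There are constants $C_2,C_3\ge1$ with the following property. Let $R\ge\varepsilon$ and $M=(LR/\lambda)^2$. Suppose that $m\ge3C_2M$, $N_0\le R$, $r^0=0$, and $\beta^0,u^0$ are $M$-sparse. Then:*

1. *All $\beta^t$ and $u^t$ are $C_2M$-sparse, and $\beta^t$ converges to a solution of (1).*
2. *For $k\ge C(\ell/\kappa)^2\log(2R/\varepsilon)$, we have $N_k\le C_3\varepsilon$, and $\beta^k,u^k$ are $C_3^2(L/\kappa)^2s$-sparse.*

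*Proof* Put $\Phi=\sqrt M\delta=LR/\ell\le R$ and $D_{-1}=0$. The implied constants below do not depend on $t$ or on $C_2$, which is chosen last. Since $M\ge(L/\kappa)^2s$, Lemma 3 shows that the run is regular up to time 0 when $C_2\ge48$.

*Step 1: one iteration.* Suppose that the run is regular up to time $t$, that $N_t\lesssim R$ and $D_{t-1}\lesssim\Phi$, and that $\beta^t,u^t$ are $\mathcal O(M)$-sparse.

Let $f=Ah^t+\sigma r^t$. By (7) and (11), $[f]\lesssim\Phi$. We have $u^{t+1}=\mathcal S_\delta(u^t+z^\circ+f)$, so a coordinate can enter the support only if $|f_j|>\delta/2$. By the counting rule, $u^{t+1}$ is $\mathcal O(M)$-sparse. Moreover, $|u_j^{t+1}|\le|u_j^t|+|f_j|$, so

$$\|u^{t+1}\|\le\|u^t\|+[f]\lesssim R.$$

Next, (6), (7) and (11) give

$$\big[A(2u^{t+1}-u^t-\sigma r^t)\big]\le(L/\ell)\big(2\|u^{t+1}\|+\|u^t\|\big)+\sqrt3D_{t-1}\lesssim\Phi.$$

A coordinate enters the support of $\beta^{t+1}$ only where this vector exceeds $\delta$ in modulus. Hence $\beta^{t+1}$ is $\mathcal O(M)$-sparse too.

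*Step 2: the first step length.* Step 1 applies at $t=0$. The vectors

$$u^1-u^0=Ah^0+z^\circ-z^1,\qquad\beta^1-\beta^0=-g^1-A(2u^1-u^0)$$

are $\mathcal O(M)$-sparse. The entries of $z^\circ$, $z^1$ and $g^1$ are at most $\delta$ in modulus. Restricting the right sides to the supports of the left sides gives $D_0\lesssim\Phi+\sqrt M\delta\lesssim\Phi$.

*Step 3: induction.* Suppose that the run is regular up to time $t\ge1$. Lemma 4 gives $N_t\lesssim R$ and $D_{t-1}\lesssim D_0\lesssim\Phi$. Lemma 7 then shows that $\beta^t,u^t$ are $\mathcal O(M)$-sparse. This bound uses only regularity, so its constant does not grow with $t$.

By Step 1, $\beta^{t+1},u^{t+1}$ are $C_2M$-sparse for a sufficiently large fixed $C_2$. Thus the run is regular up to time $t+1$. Lemma 6 now completes the proof of assertion 1.

*Step 4: the final bounds.* Since $\kappa N_0/(\sqrt m\lambda)\le1$, Lemma 6 gives an integer $k_1\lesssim q^{-2}\log(2R/\varepsilon)$ such that $N_k\le C_1\varepsilon$ for all $k\ge k_1$. By (14) and (16),

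$$(k-k_1)D_{k-1}^2\lesssim\sum_{j=k_1}^{k-1}D_j^2\lesssim\varepsilon^2.$$

For $k\ge k_1+q^{-2}$ we obtain $D_{k-1}\lesssim q\varepsilon\le L\varepsilon/\ell$. Substituting in (19) proves assertion 2. □

The warm start in Theorem 2 is supplied by continuation.

**Algorithm 1** (L-GADMM with continuation). Fix $\ell$ and a stage length $k_0$. Let $i_0\ge0$ be the least integer with $2^{i_0}\lambda\ge\|\mu\|_\infty$, and start from $\beta=u=0$. For $i=i_0,i_0-1,\dots,0$, reset $r=0$ and perform $k_0$ steps of (4) with both thresholds equal to $2^i\lambda/\ell$. Continue the last stage indefinitely.

**Theorem 3** *Assume (A1), (A2) and (R). Suppose that $m\ge C(L/\kappa)^2s$ and $k_0\ge C(\ell/\kappa)^2$ for a sufficiently large $C$. Then the iterates $\beta^k$ of Algorithm 1 are $\mathcal O((L/\kappa)^2s)$-sparse and converge to a solution of (1). Moreover,*

$$\|\beta^k-\beta^\circ\|\le C_3\sqrt s\lambda/\kappa\qquad\text{for all }k\ge(i_0+1)k_0.$$

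*With the smallest permitted $\ell$ and $k_0$, this number of iterations is*

$$\mathcal O\Big(\frac{L^2+|\alpha-1|K^2}{\kappa^2}\,\log\Big(2+\frac{\|\mu\|_\infty}\lambda\Big)\Big).$$

*Proof* Assumption (A1) remains true when $\lambda$ is replaced by $2^i\lambda$. In stage $i$ we apply Theorem 2 with this tuning parameter and $R=2C_32^i\varepsilon$. Then $M=4C_3^2(L/\kappa)^2s$ in every stage.

The hypotheses hold in the first stage because

$$\kappa\|\beta^\circ\|^2\le\beta^{\circ T}\Sigma\beta^\circ\le\sqrt s\,\|\beta^\circ\|\big(\|\mu\|_\infty+\lambda/2\big)$$

gives $\|\beta^\circ\|\le\frac32\,2^{i_0}\varepsilon$. Resetting $r$ does not increase $N_t$. Hence assertion 2 of Theorem 2 for one stage supplies the hypotheses for the next. □

## 5 The local convergence rate and the relaxation factor

In this section $\rho,\tau>0$ are arbitrary. Consider a KKT pair with $\beta^*\ne0$, and let $J$ and $T$ be the supports of $\beta^*$ and $\gamma^*$. We call the pair *nondegenerate* if

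$$|(\Sigma\gamma^*)_j|<1\quad(j\notin J),\qquad|(\mu-\Sigma\beta^*)_j|<\lambda\quad(j\notin T).$$

The map (4) is then affine near $w^*$. With $P_J$ and $P_T$ denoting coordinate projections, its linear part is

$$\begin{aligned}
v'&=P_T(v+Ax+\sigma p),\\
x'&=P_J\big(x-A(2v'-v-\sigma p)\big),\\
p'&=A(x'-x)+v'-v-\sigma p.
\end{aligned}\tag{20}$$

Let $\theta=\theta(\rho,\tau)$ be the spectral radius of (20). If $\theta>1$, the fixed point is unstable. If $\theta<1$, it is the worst-case local convergence factor.

Let $\kappa_*^2$ and $L_*^2$ be the smallest and largest eigenvalues of $\Sigma_{JT}\Sigma_{TJ}$. Let $K_*^2$ be the mean squared norm of the columns of $\Sigma$ indexed by $J$. Put $B=A_{TJ}$, $E=A_{T^cJ}$, $\Gamma=B^TB$, and

$$\mathcal P(\zeta)=(\zeta-1)^2\big((\zeta+\sigma)I-\sigma E^TE\big)+(\zeta+\sigma)\big((1+\alpha)\zeta-1\big)\Gamma.$$

This is a monic cubic matrix polynomial with real symmetric coefficients, and

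$$\mathcal P(1)=\alpha^2\Gamma,\qquad\mathcal P'(1)=\alpha(\alpha+2)\Gamma.\tag{21}$$

**Lemma 8** *Every root $\zeta\ne-\sigma$ of $\det\mathcal P$ is an eigenvalue of (20). Every nonreal root satisfies $1-|\zeta|^2\le\|\Gamma\|$.*

*Proof* Let $\mathcal P(\zeta)x=0$ for a unit vector $x\in\mathbb C^J$. If $\zeta=1$, then $Bx=0$, and $(x,0,0)$ is fixed by (20).

For vectors with $x$ supported on $J$, $v$ supported on $T$ and $p_T=Bx$, the map (20) reads

$$\begin{aligned}
v'&=v+\alpha Bx,&x'&=x-B^Tv-(1+\alpha)\Gamma x+\sigma E^Tp_{T^c},\\
p'_T&=Bx',&p'_{T^c}&=E(x'-x)-\sigma p_{T^c}.
\end{aligned}$$

If $\zeta\notin\{1,-\sigma\}$, the choices $v=\alpha Bx/(\zeta-1)$ and $p_{T^c}=(\zeta-1)Ex/(\zeta+\sigma)$ therefore give an eigenvector.

Now let $\zeta$ be nonreal, and put $a=\bar x^T\Gamma x$. The real monic cubic $\bar x^T\mathcal P(\cdot)x$ has roots $\zeta$, $\bar\zeta$ and $1-t$ for some real $t$. We have $a>0$, since otherwise all its roots would be real. By (21),

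$$t|1-\zeta|^2=\alpha^2a,\qquad|1-\zeta|^2+2t\operatorname{Re}(1-\zeta)=\alpha(\alpha+2)a.$$

Hence $t>0$, and

$$1-|\zeta|^2=2\operatorname{Re}(1-\zeta)-|1-\zeta|^2=a\Big(\frac{2\alpha}t-\frac{\alpha^2}{t^2}\Big)\le a\le\|\Gamma\|.\qquad\square$$

**Theorem 4** *At a nondegenerate KKT pair with $\beta^*\ne0$, the following hold for all $\rho,\tau>0$.*

1. *If $\theta\le1$, then $|\alpha-1|K_*^2\le6\ell^2+4L_*^2$ and $\alpha^2\kappa_*^2\le8\ell^2$.*
2. *We have $1-\theta^2\le3L_*^2/(\alpha\ell^2)$.*
3. *If (R) holds and $|J|=|T|\le m$, then $1-\theta\ge c\kappa_*^2/\ell^2$.*

*Proof* Let $k=|J|$, and let $\zeta_1,\dots,\zeta_{3k}$ be the roots of $\det\mathcal P$.

If $\theta\le1$, Lemma 8 and $|\sigma|<1$ show that all $|\zeta_i|\le1$. The coefficient of $\zeta^2$ in $\mathcal P$ gives

$$\sum_i\zeta_i=(2-\sigma)k+\sigma\operatorname{tr}(E^TE)-(1+\alpha)\operatorname{tr}\Gamma.$$

Thus $|\sigma|\operatorname{tr}(E^TE)\le6k+3\operatorname{tr}\Gamma$. Since $\operatorname{tr}(E^TE)+\operatorname{tr}\Gamma=kK_*^2/\ell^2$ and $\operatorname{tr}\Gamma\le kL_*^2/\ell^2$, the first inequality of assertion 1 follows. The second follows from $\det(\alpha^2\Gamma)=\prod_i(1-\zeta_i)\le8^k$.

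For assertion 2 we may assume $\theta<1$. Then all $|\zeta_i|<1$, and $\Gamma$ is invertible. If some root is nonreal, Lemma 8 gives $1-\theta^2\le L_*^2/\ell^2$, which suffices. Otherwise all $1-\zeta_i$ are positive. By (21), the logarithmic derivative of $\det\mathcal P$ at 1 is

$$\sum_i\frac1{1-\zeta_i}=\frac{k(\alpha+2)}\alpha.$$

The arithmetic–geometric mean inequality gives $(\alpha^2\|\Gamma\|)^{-1/3}\le(\alpha+2)/(3\alpha)$. Hence $\|\Gamma\|\ge27\alpha/64$, and the right side of assertion 2 exceeds 1.

For assertion 3, note that (20) maps into the subspace where $x$ is supported on $J$ and $v$ on $T$. On this subspace, the vectors $g$ and $z$ in (8) satisfy $g_J=0$ and $z_T=0$. With $D$ as in Lemma 2, Lemmas 1 and 2 give $V(w)-V(w')\gtrsim D^2$.

By (11), each of $\|Bx'\|=\|p'_T\|$, $\|B^Tv'\|$ and $|\sigma|^{1/2}\|p'\|$ is at most $\sqrt3D$. Since $B$ is square and $\kappa_*\le L\le\ell$, it follows that $(\kappa_*/\ell)^2V(w')\lesssim D^2$. Therefore

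$$(1+c\kappa_*^2/\ell^2)\,V(w')\le V(w).$$

By (10), this proves assertion 3 when $\sigma\ne0$. When $\sigma=0$, the component $p'$ is a linear function of $x,v,x',v'$, so it obeys the same rate bound. □

## 6 Application to the Dantzig selector with a Gaussian design

Let $X\in\mathbb R^{n\times d}$ have independent $N(0,1/n)$ entries. Let $\beta^\circ$ be a fixed vector whose support $S$ has size $s\ge1$. Let $\xi\sim N(0,\nu^2I_n)$, with $\nu>0$, be independent of $X$. Set

$$\Sigma=X^TX,\qquad\mu=X^T(X\beta^\circ+\xi),\qquad\lambda=8\nu\sqrt{\log d},\qquad\Theta=1+|\alpha-1|\frac dn.$$

For $d\ge n$, the classical condition $\tau>\rho\|\Sigma\|^2$ requires $\tau/\rho$ to be at least of order $(d/n)^2$.

We use two published facts. By [15, Theorem 1], with probability at least $1-Ce^{-cn}$,

$$\|Xv\|\ge\tfrac14\|v\|-9\sqrt{(\log d)/n}\,\|v\|_1\qquad\text{for all }v.\tag{22}$$

By [7, Theorem II.13], for each fixed set $U$ of columns and each $t>0$,

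$$\mathbb P\big(\|X_U\|>1+\sqrt{|U|/n}+t\big)\le e^{-nt^2/2}.\tag{23}$$

**Theorem 5** *Let $d\ge2$ and $d\ge n\ge Cs\log d$, with $C$ large enough. With probability at least $1-\mathcal O(1/d)$, the following hold.*

1. *Algorithm 1, with $\ell^2=\tau/\rho$ a suitable constant multiple of $\Theta$ and a suitable $k_0\asymp\Theta$, converges to a solution of (1). After $\mathcal O(\Theta\log(2+\|\mu\|_\infty/\lambda))$ iterations, all its iterates satisfy $\|\beta^k-\beta^\circ\|\lesssim\nu\sqrt{s\log d}$.*
2. *Suppose also that $\min_{j\in S}|\beta_j^\circ|>82\lambda$. Then there is a nondegenerate KKT pair with $J=T=S$. It is unstable whenever $\tau/\rho\le c\Theta$, and*

$$\sup_{\rho,\tau>0}\big(1-\theta(\rho,\tau)\big)\asymp\frac1{1+|\alpha-1|d/n}.$$

*Proof* Take $m=\lfloor n/(72^2\log d)\rfloor$. Each of the finitely many events below fails with probability $\mathcal O(1/d)$.

By (22), (A2) holds with $\kappa=1/64$. By (23) with $t=1/2$ and a union bound over at most $d^m$ sets, $L\le4$. Similarly $\|X\|\le3\sqrt{d/n}$, so $K^2\le L\|X\|^2\le36d/n$.

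Given such an $X$, the entries of $X^T\xi$ are centered Gaussian with standard deviation at most $2\nu$. A union bound gives (A1). Assertion 1 now follows from Theorem 3.

For assertion 2 we use the standard primal-dual witness construction. Let $e=\operatorname{sign}(\beta_S^\circ)$, and define vectors supported on $S$ by

$$\gamma_S^*=\Sigma_{SS}^{-1}e,\qquad\beta_S^*=\beta_S^\circ+\Sigma_{SS}^{-1}X_S^T\xi-\lambda\gamma_S^*.$$

For each $j\le d$, put $U=S\setminus\{j\}$ and $a_j=X_j^TX_U\Sigma_{UU}^{-1}e_U$. Given $X_U$ with $\Sigma_{UU}\succeq I/64$, the variable $a_j$ is centered Gaussian with variance at most $64s/n$. A union bound gives $\max_j|a_j|\le1/4$.

For $j\notin S$ we have $(\Sigma\gamma^*)_j=a_j$. For $j\in S$, block elimination gives

$$\gamma_j^*=\frac{e_j-a_j}{\Sigma_{jj}-\Sigma_{jU}\Sigma_{UU}^{-1}\Sigma_{Uj}}.$$

The denominator is at least $1/64$. Thus $\operatorname{sign}(\gamma_S^*)=e$ and $\|\gamma^*\|_\infty\le80$.

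Let $H$ be the orthogonal projection onto the range of $X_S$. Given $X$, the entries of $\Sigma_{SS}^{-1}X_S^T\xi$ and $X^T(I-H)\xi$ are centered Gaussian with standard deviations at most $8\nu$ and $2\nu$. By a union bound, their moduli are at most $2\lambda$ and $\lambda/2$, respectively. Hence $\operatorname{sign}(\beta_S^*)=e$. Moreover,

$$\mu-\Sigma\beta^*=X^T(I-H)\xi+\lambda\Sigma\gamma^*$$

equals $\lambda e$ on $S$ and has entries of modulus at most $3\lambda/4$ elsewhere. So (3) holds, and the pair is nondegenerate with $J=T=S$ and $1/64\le\kappa_*\le L_*\le4$.

The squared norm of column $j$ of $\Sigma$ is at least $\sum_{i\ne j}(X_i^TX_j)^2$. Given $X_j$, this sum is distributed as $\|X_j\|^2\chi_{d-1}^2/n$. Since $\|X_j\|^2\ge1/64$, the lower tail bound for $\chi_{d-1}^2$ and a union bound give $K_*^2\ge d/(128n)$.

If $\theta\le1$, assertion 1 of Theorem 4 now gives $\ell^2\gtrsim1$ and $|\sigma|d/n\lesssim\ell^2+1$. Hence $\ell^2\gtrsim\Theta$, which proves the instability claim. Assertion 2 of Theorem 4 then gives $1-\theta\le C/\Theta$ for all $\rho,\tau$. Finally, some $\ell^2\asymp\Theta$ satisfies (R), and for this choice assertion 3 of Theorem 4 gives $1-\theta\ge c/\Theta$. □

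*Remark 2* Theorem 5 does not conflict with the experiments in [11]. They compare different values of $\alpha$ at one value of $\tau$, chosen from $\|\Sigma\|^2$, whereas Theorem 5 tunes $\tau$ for each $\alpha$. The source of the difference is the matrix $E$ in $\mathcal P$, which represents the inactive constraints. It drops out of the local iteration when $\alpha=1$, and otherwise enters with weight $\alpha-1$.

## 7 Conclusion

Under sparsity and a restricted eigenvalue condition, the L-GADMM with balanced parameters reaches the statistical precision of (1) geometrically after a burn-in. With continuation, it converges with a linearization parameter determined by sparse vectors alone. For the Gaussian designs and strong signals of Theorem 5, the order $1+|\alpha-1|d/n$ of $\tau/\rho$ is both sufficient and necessary for local stability. In that setting, a dimension-free local rate is attainable exactly when $|\alpha-1|=\mathcal O(n/d)$.

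The constants have not been optimized, and no numerical experiments were performed. The lower bounds concern stability and the local rate at the solution. We have not proved a matching lower bound on the number of iterations needed only to reach the statistical precision.
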